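# Tight Bounds on the Number of Ellipsoid-Certified Policy Updates for Linear Systems with State and Input Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained policy iteration alternates between two moves. It changes an invariant ellipsoid while the gain is fixed, and it changes the gain while the ellipsoid is fixed. We ask how many such rounds separate two safe gains when every move is chosen as well as possible. Suppose that the state is held fixed, the ellipsoid matrices have condition number at most $\kappa$, and both gains are certified with relative margin $\epsilon\le1$. For $n$ states, we construct a sequence of at most $\min\{2n,\,4+\log\kappa\}/\sqrt\epsilon$ rounds from the two gains and their certificates alone. For $n\ge5$, finite $\kappa\ge64$ and small $\epsilon$, we give multi-input plants on which every alternating method needs order $\min\{n,\log\kappa\}/\sqrt\epsilon$ rounds to reach the linear quadratic regulator (LQR) gain, even if it knows the model. Without a conditioning bound, and for sequences that must be valid for every plant consistent with the two certificates, the worst case is asymptotic to $\pi n/(2\sqrt\epsilon)$ as $\epsilon\to0$, for $n\ge2$ states and $n$ inputs.

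## 1 Introduction

Policy iteration [2] improves a feedback gain by repeatedly evaluating it and updating it. Chakrabarty, Quirynen, Danielson and Gao [1] adapted this scheme to state and input constraints. Their evaluation step finds a quadratic function with a level set that is invariant, admissible, and contains the current state. Their improvement step moves the gain while keeping that ellipsoid. Alternation between a certificate and a controller also underlies the V–K iteration [3] and many sum-of-squares designs [4], and it is known that such methods can stall [5].

The convergence argument in [1] waits until the state is so small that the constraints are inactive. This leaves a basic question open. Can one always pass from one safe gain to another by these two moves, and how many rounds does it take? The answer limits every method of this form, whatever its objective or step-size rule.

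The closest earlier work concerns controller interpolation. The design conditions are convex in the variables $(P^{-1},KP^{-1})$ [6, 7]. Segments in these variables give continuous families of certified gains [8, 9, 10], along which gain and certificate move together. Dynamic controllers can be realized so that arbitrary switching between them is stable [11], but that result leaves the class of static gains and does not treat constraints. Analyses of approximate policy iteration [12] and of data-driven ellipsoid optimization [13] concern particular algorithms. We know of no earlier tight bound on the shortest alternating sequence under constraints.

The **contributions** of this paper are as follows.

1. We give an explicit sequence of at most $\min\{2n,4+\log\kappa\}/\sqrt\epsilon$ rounds between any two gains certified with margin $\epsilon\le1$ at a fixed state.
2. We prove a lower bound of the same order for $n\ge5$, finite $\kappa\ge64$ and $\epsilon\le10^{-4}$, when the numbers of inputs and constraints are unrestricted.
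3. We show that a finite conditioning bound $\kappa\ge7$ alone can force order $1/\sqrt\epsilon$ rounds on a plant with three states and one input, however the state evolves.
4. For $\kappa=\infty$ and $n\ge2$ states and inputs, we show that our leading constant $\pi/2$ is optimal among sequences that use neither system matrix.

Sections 2 and 3 fix notation and state the problem. Section 4 constructs the updates, and Section 5 proves the bounds. Section 6 works through an example, and Section 7 concludes.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbb B_\rho$ for the Euclidean ball of radius $\rho$, and $e_j$ for the standard basis vectors. For $P\succ0$, we set $\|x\|_P=\sqrt{x^*Px}$ and $\mathcal E_P=\{x\in\mathbb R^n:\|x\|_P\le1\}$. The ratio of the largest to the smallest eigenvalue of $P$ is $\operatorname{cond}P$. We abbreviate $A_K=A+BK$. Logarithms are natural unless a base is shown.

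## 3 Motivation

### 3.1 Problem statement

Consider the plant and constraints

$$x_{t+1}=Ax_t+Bu_t,\qquad c_i^\top x_t+d_i^\top u_t\le1\quad(i=1,\dots,r),$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Fix a rate $\lambda\in(0,1)$, a bound $\kappa\in[1,\infty]$, and a state $\bar x$.

**Definition 1.** A pair $(K,P)$ with $P\succ0$ is *admissible* if

$$A_K^\top PA_K\preceq\lambda P,\tag{1a}$$

$$(c_i+K^\top d_i)(c_i+K^\top d_i)^\top\preceq P\quad(i=1,\dots,r),\tag{1b}$$

$$\bar x^\top P\bar x\le1,\tag{1c}$$

$$\operatorname{cond}P\le\kappa.\tag{1d}$$

It has *margin* $\epsilon>0$ if this remains true when the left sides of (1a) and (1b) are multiplied by $1+\epsilon$.

These are the constraints of the evaluation step in [1], after dividing its matrix by the level $\rho$ and setting $\kappa=\alpha_2/\alpha_1$. The improvement step in [1] backtracks until the new gain satisfies (1b), and the stability proof there also uses (1a) for the new gain. We require both.

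**Definition 2.** A *chain* of $L$ rounds from $K_0$ to $K_L$ is a sequence $K_0,P_1,K_1,\dots,P_L,K_L$ in which $(K_{l-1},P_l)$ and $(K_l,P_l)$ are admissible for $l=1,\dots,L$.

Within a round, the old and new gains can be switched or blended arbitrarily without leaving $\mathcal E_{P_l}$ or violating a constraint. Holding $\bar x$ fixed models rounds computed between two samples, or experiments restarted from the same state.

**Assumption 1.** The initial and target gains belong to pairs $(K_a,P_a)$ and $(K_b,P_b)$ with margin $\epsilon$.

Our **objective** is to determine, in the worst case, the length of the shortest chain from $K_a$ to $K_b$. The intermediate pairs need no margin.

### 3.2 Overview of the convex parametrization

With $W=P^{-1}$, conditions (1) are equivalent to

$$A_KWA_K^\top\preceq\lambda W,\qquad \|c_i+K^\top d_i\|_W\le1,\qquad \bar x\bar x^\top\preceq W,\qquad \operatorname{cond}W\le\kappa.\tag{2}$$

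They are convex in $(W,KW)$, so a curve of admissible pairs joins the two given ones. One could discretize this curve by letting $W$ change by a factor $1+\epsilon$ in each round. That gives steps of order $\epsilon$. We obtain steps of order $\sqrt\epsilon$ by using the slack that convexity creates in the interior of the curve.

## 4 Safe Policy Updates

### 4.1 Mixing two admissible pairs

Let $W_a=P_a^{-1}$ and $W_b=P_b^{-1}$. Choose a basis $v_1,\dots,v_n$ such that

$$W_a=\sum_jv_jv_j^\top,\qquad W_b=\sum_jw_jv_jv_j^\top,\qquad 0<w_1\le\dots\le w_n .$$

For $s>0$ and $\eta\in[0,1]^n$, define $W(s)$, $\theta_j(s)$ and the gain $K[\eta]$ by

$$W(s)=\frac{W_a+sW_b}{1+s},\qquad \theta_j(s)=\frac{sw_j}{1+sw_j},\qquad K[\eta]v_j=(1-\eta_j)K_av_j+\eta_jK_bv_j .$$

The classical interpolation curve [8, 9] is the case $\eta_j=\theta_j(s)$. We measure departures from it by Pearson's divergence

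$$\chi(\eta,\theta)=\frac{(\eta-\theta)^2}{\theta(1-\theta)}=\frac{(1-\eta)^2}{1-\theta}+\frac{\eta^2}{\theta}-1,\qquad \eta\in\mathbb R,\ 0<\theta<1 .$$

**Lemma 1.** *Under Assumption 1, if $\chi(\eta_j,\theta_j(s))\le\epsilon$ for all $j$, then $(K[\eta],W(s)^{-1})$ is admissible.*

*Proof.* Take any $c\in\mathbb R^n$ and $d\in\mathbb R^m$. Put $p_j=(c+K_a^\top d)^\top v_j$ and $q_j=(c+K_b^\top d)^\top v_j$. The Cauchy–Schwarz inequality gives

$$\big((1-\eta_j)p_j+\eta_jq_j\big)^2\le\big(1+\chi(\eta_j,\theta_j)\big)\big((1-\theta_j)p_j^2+\theta_jq_j^2\big).$$

Multiplying by $(1+sw_j)/(1+s)$ and summing over $j$ yields

$$\|c+K[\eta]^\top d\|_{W(s)}^2\le\frac{1+\epsilon}{1+s}\Big(\|c+K_a^\top d\|_{W_a}^2+s\|c+K_b^\top d\|_{W_b}^2\Big).$$

The choice $(c,d)=(A^\top y,B^\top y)$, for arbitrary $y$, gives the first condition in (2). The choice $(c_i,d_i)$ gives the second. The last two conditions define convex sets of matrices $W$, and these sets contain $W_a$ and $W_b$. ∎

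### 4.2 Choosing the weights

Set

$$M=\left\lceil\frac{\pi}{2\arctan\sqrt\epsilon}\right\rceil-1,\qquad \beta=\frac{\pi}{2(M+1)},$$

so that $\tan^2\beta\le\epsilon$. Define thresholds $h_l$ and weights $g_l$ by

$$h_l=\sin^2 l\beta\quad(0\le l\le M+1),\qquad g_l=\frac{\sin l\beta\,\sin(l+1)\beta}{\cos\beta}\quad(0\le l\le M).$$

Then $g_0=0$, $g_M=1$ and $g_{M-l}=1-g_l$. For $1\le l\le M$, the addition formulas give

$$g_l-h_l=h_l-g_{l-1}=\tan\beta\,\sqrt{h_l(1-h_l)} .$$

Hence $\chi(g_{l-1},h_l)=\chi(g_l,h_l)=\tan^2\beta$. The function $\chi(g,\cdot)$ is convex. It is increasing for $g=0$ and decreasing for $g=1$. Therefore

$$\chi(g_l,\theta)\le\epsilon\qquad\text{for }\theta\in[h_l,h_{l+1}]\cap(0,1),\quad 0\le l\le M.\tag{3}$$

All of this remains true if $M$ is replaced by a larger integer.

### 4.3 Pseudocode

**Algorithm 1: Safe transition between two gains**

**Input:** $(K_a,P_a)$, $(K_b,P_b)$ and $\epsilon$.

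1. Compute $v_j$, $w_j$, $M$ and $\beta$. Set $\eta\gets0$.
2. Sort the indices $(j,l)$, with $1\le j\le n$ and $1\le l\le M$, by increasing $s_{jl}=\tan^2(l\beta)/w_j$. Break ties arbitrarily.
3. For each $(j,l)$ in this order:
   - update the ellipsoid: $P\gets W(s_{jl})^{-1}$;
   - update the gain: $\eta_j\gets g_l$ and $K\gets K[\eta]$.

### 4.4 Remarks on computational complexity

Algorithm 1 needs one generalized eigendecomposition and one sort. Each round changes the gain by a matrix of rank at most one, and no semidefinite program is solved. The algorithm is given the target pair. Its role is to bound the shortest chain, and it does not search for the target.

## 5 Upper Bound, Lower Bounds, and the Sharp Constant

We begin with the upper bound.

**Theorem 1.** *Under Assumption 1 there is a chain from $K_a$ to $K_b$ with at most*

$$\min\left\{nM,\ \ M+1+\left\lceil\frac{\log\kappa}{2\operatorname{arsinh}\sqrt\epsilon}\right\rceil\right\}$$

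*rounds. For $\epsilon\le1$, this number is at most $\min\{2n,4+\log\kappa\}/\sqrt\epsilon$. The chain depends only on the two pairs and on $\epsilon$. It is valid for every plant, constraint set and state for which Assumption 1 holds.*

*Proof.* Note that $\theta_j(s_{jl})=h_l$. Consider a round of Algorithm 1 with parameter $s$. Both before and after the gain update, each coordinate $\eta_i$ equals some $g_k$ with $h_k\le\theta_i(s)\le h_{k+1}$. By (3) and Lemma 1, both pairs are admissible. After $nM$ rounds the gain is $K_b$.

For the second bound, we use the gains $K(s')=K[\theta(s')]$, with $K(0)=K_a$. A direct calculation gives

$$\chi\big(\theta_j(s'),\theta_j(s)\big)=\frac{(s'-s)^2}{s}\cdot\frac{w_j}{(1+s'w_j)^2}.\tag{4}$$

The last factor increases with $w_j$ as long as $s'w_j\le1$, and it never exceeds $1/(4s')$.

Let $M'\in\{M,M+1\}$ be even, and form the grid of Section 4.2 with $M'$. Then $g_{M'/2}=1/2$. For $l\le M'/2$, define $s'_l$ and $s_l$ by $\theta_n(s'_l)=g_l$ and $\theta_n(s_l)=h_l$. Since $s_l'w_n\le1$, expression (4) at $s'=s'_l$ is largest for $j=n$. By (3) and Lemma 1, both $K(s'_{l-1})$ and $K(s'_l)$ are admissible with $W(s_l)^{-1}$. Thus $M'/2$ rounds lead from $K_a$ to $K(1/w_n)$. Exchanging $a$ and $b$ shows that $M'/2$ rounds lead from $K(1/w_1)$ to $K_b$.

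It remains to join $K(1/w_n)$ to $K(1/w_1)$. Expression (4) is at most

$$\frac{(s'-s)^2}{4ss'}=\sinh^2\Big(\tfrac12\log\frac{s'}s\Big).$$

Placing $\log s$ midway between two values of $\log s'$, we can therefore advance $\log s'$ by $4\operatorname{arsinh}\sqrt\epsilon$ in each round. The distance to cover is $\log(w_n/w_1)$, which is at most $2\log\kappa$ by (1d). This proves the second bound.

For $\epsilon\le1$, we have $M<2/\sqrt\epsilon$ and $2\operatorname{arsinh}\sqrt\epsilon\ge\sqrt\epsilon$, which gives the simplified form. Both constructions use only the two pairs and $\epsilon$. ∎

In the lower bounds, we describe a plant $(A,B)$ and use (1a) with rate $1$. The actual plant is $(\sqrt\lambda A,\sqrt\lambda B)$, for which this is (1a) with rate $\lambda$.

The next construction combines two effects. Slow modes allow a round to change the response only by order $\sqrt\epsilon$, and a cascade makes the required total change exponentially large.

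**Theorem 2.** *Let $n\ge5$, $64\le\kappa<\infty$ and $0<\epsilon\le10^{-4}$. There are a stable plant with $n$ states, compact polytopic state and input constraints, a state $\bar x$, and pairs satisfying Assumption 1, such that every chain from $K_a$ to $K_b$ has at least*

$$2\cdot10^{-6}\,\frac{\min\{n,\log\kappa\}}{\sqrt\epsilon}$$

*rounds. Here $K_b$ is the LQR gain for $Q=I$ and a suitable multiple $R$ of the identity.*

*Proof.* Put $\delta=2\epsilon$ and

$$k=\min\{\lfloor(n-1)/2\rfloor,\ 1+\lfloor\log_{64}\kappa\rfloor\}.$$

Then $k\ge2$ and $k-1\ge\min\{n,\log\kappa\}/9$.

*Step 1: the plant.* Write $x=(\xi,y,\zeta)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^{n-2k}$, and let $u\in\mathbb R^k$. Let $S$ be the shift, with $Se_j=e_{j+1}$ for $j<k$ and $Se_k=0$. The dynamics are

$$\xi^+=(1-\delta)\xi+4\delta S\xi-32\delta y,\qquad y^+=u,\qquad \zeta^+=0 .$$

Constrain $u$ to a polytope lying between $\mathbb B_{1/4}$ and $\mathbb B_{1/2}$. Constrain $y$ to a polytope lying between $\mathbb B_3$ and $\mathbb B_4$. Constrain $\xi$ and $\zeta$ to boxes large enough that the two pairs below satisfy them with margin $\epsilon$. Take $\bar x=(0,0,\sqrt\kappa\,e_1)$.

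*Step 2: the two pairs.* Let $e=y-S\xi/8$, and define

$$K_ax=\tfrac18S\xi^+,\qquad \|x\|_{P_a}^2=\tfrac12\big(\|\xi\|^2+\|e\|^2\big)+\|\zeta\|^2/\kappa .$$

Under $K_a$ we have $\xi^+=(1-\delta)\xi-32\delta e$ and $e^+=0$. So the squared norm contracts by the factor

$$(1-\delta)^2+1024\delta^2\le1-\delta .$$

On $\mathcal E_{P_a}$ we have $\|u\|\le\sqrt2/8$ and $\|y\|\le1.6$.

Next let $D=\operatorname{diag}(1,8^{-1},\dots,8^{1-k})$ and

$$\|x\|_{P_b}^2=\|D\xi\|^2+\|y\|^2+\|\zeta\|^2/\kappa .$$

Since $DS=SD/8$, we have $\|D\xi^+\|\le(1-\delta/2)\|D\xi\|+32\delta\|y\|$. Under the zero gain, the squared norm therefore contracts by the factor

$$(1-\delta/2)^2+1024\delta^2\le1-\epsilon .$$

Both $P_a$ and $P_b$ have their eigenvalues in $[1/\kappa,1]$, and both satisfy (1c). Hence $(K_a,P_a)$ has margin $\epsilon$. So does $(K_b,P_b)$ for every $K_b$ sufficiently close to zero. The plant is stable, so its LQR gain for $Q=I$ and $R=\varrho I$ tends to zero as $\varrho\to\infty$. We take this gain as $K_b$, with $\varrho$ large.

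*Step 3: a progress measure.* Let $(K,P)$ be any admissible pair. Since $\|\bar x\|^2=\kappa$, conditions (1c) and (1d) imply $P\preceq I$. Condition (1b) gives

$$\|y\|\le4\|x\|_P,\qquad \|Kx\|\le\tfrac12\|x\|_P\le\tfrac12\|x\|.\tag{5}$$

From now on we work in the invariant subspace $\zeta=0$. There we write $Kx=F\xi+Hy$, so $\|H\|\le1/2$. Put $z=1+\delta$ and

$$\Pi_K=(zI-H)^{-1}F,\qquad T_K=2I-4S+32\Pi_K .$$

Note that $\|(zI-H)^{-1}\|\le2$. For $x=(\xi,\Pi_K\xi)$,

$$A_Kx=zx-\delta\,(T_K\xi,0).\tag{6}$$

Since $\|A_Kx\|_P\le\|x\|_P$ and $P\preceq I$, it follows that

$$\|x\|_P\le\|T_K\xi\|.\tag{7}$$

In particular, $T_K$ is invertible. Our progress measure is $\Gamma(K)=\|T_K^{-1}\|$.

For the initial pair, $\|A_{K_a}x\|_{P_a}\le(1-\delta/2)\|x\|_{P_a}$. So (6) gives

$$\tfrac32\|x\|_{P_a}\le\|(T_{K_a}\xi,0)\|_{P_a}\le\frac{9}{8\sqrt2}\|T_{K_a}\xi\|.$$

As $\|\xi\|\le\sqrt2\|x\|_{P_a}$, we obtain $\Gamma(K_a)\le3/4$.

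On the other hand, $T_0^{-1}=\frac12\sum_{j<k}(2S)^j$, and its first column has norm greater than $2^{k-2}$. By continuity, $\Gamma(K_b)>2^{k-2}$ for large $\varrho$. Consequently

$$\log\frac{\Gamma(K_b)}{\Gamma(K_a)}\ge(k-1)\log\tfrac43\ge\frac{k-1}4.\tag{8}$$

*Step 4: one round.* Suppose that $(K,P)$ and $(K',P)$ are admissible. Take a unit vector $f$, and put $\xi=T_K^{-1}f$ and $x=(\xi,\Pi_K\xi)$. By (7), $\|x\|_P\le1$.

Let $x^\circ=(\xi,y^\circ)$ have the least $P$-norm among vectors with first component $\xi$. It is $P$-orthogonal to every vector $(0,y)$. Hence $\|x^\circ\|_P\le1$ and $\|x-x^\circ\|_P\le1$. By (5), $\|\Pi_K\xi-y^\circ\|\le4$.

Let $\tilde K=[\tilde F\ \ \tilde H]$ be either $K$ or $K'$. Substitution in the dynamics gives

$$A_{\tilde K}x^\circ=zx^\circ+(0,v)-\delta(\tilde f,0),$$

where

$$v=(zI-\tilde H)(\Pi_{\tilde K}\xi-y^\circ),\qquad \tilde f=f+32(y^\circ-\Pi_K\xi),\qquad \|\tilde f\|\le129 .$$

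Orthogonality, contraction and $P\preceq I$ now imply

$$\|x^\circ\|_P^2+\|(0,v)\|_P^2\le\|zx^\circ+(0,v)\|_P^2\le\big(\|x^\circ\|_P+129\delta\big)^2 .$$

Since $\delta\le1/5000$, we get $\|(0,v)\|_P^2\le262\delta$. By (5), $\|v\|\le65\sqrt\delta$. Thus $\|\Pi_{\tilde K}\xi-y^\circ\|\le130\sqrt\delta$ for both gains. As $f$ was arbitrary,

$$\|(T_{K'}-T_K)T_K^{-1}\|\le32\cdot260\sqrt\delta\le12000\sqrt\epsilon .$$

The identity $T_K^{-1}=T_{K'}^{-1}\big(I+(T_{K'}-T_K)T_K^{-1}\big)$ yields

$$\Gamma(K)\le(1+12000\sqrt\epsilon)\,\Gamma(K').$$

The roles of $K$ and $K'$ are symmetric. So one round changes $\log\Gamma$ by at most $12000\sqrt\epsilon$. By (8), at least $(k-1)/(48000\sqrt\epsilon)$ rounds are needed, which proves the claim. ∎

For $\kappa\ge64$ we have $4+\log\kappa\le2\log\kappa$. Theorems 1 and 2 therefore answer our question.

**Corollary 1.** *For $n\ge5$, $64\le\kappa<\infty$ and $\epsilon\le10^{-4}$, the worst-case length of the shortest chain under Assumption 1 is*

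$$\Theta\!\left(\frac{\min\{n,\log\kappa\}}{\sqrt\epsilon}\right).$$

*The implied constants are absolute, and the worst case is over all numbers of inputs and constraints.*

**Remark 1.** The lower bound uses (1c) and (1d) only to obtain $P\preceq I$. It therefore also covers episodic learning with no conditioning bound, in which every ellipsoid must contain the unit ball of restart states. In that setting the worst case is $\Theta(n/\sqrt\epsilon)$ for the same ranges of $n$ and $\epsilon$.

In online operation the state decays, and the constraints eventually become inactive. The conditioning bound, which [1] needs for stability under switching, remains in force. By itself it can make the alternation slow.

**Theorem 3.** *Let $7\le\kappa<\infty$ and $\epsilon>0$. There are a plant with three states and one input, and two pairs that satisfy (1d) and satisfy (1a) with margin $\epsilon$, with the following properties. The gain $K_b$ is the LQR gain for $Q=I$, $R=1$. Every sequence from $K_a$ to $K_b$ as in Definition 2 has at least $1/(8\sqrt\epsilon)$ rounds, even if only (1a) and (1d) are imposed.*

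*Proof.* Let $\gamma=(1+\epsilon)^{-1/2}$, and let $J$ be the planar rotation by $\pi/2$. Consider

$$\xi^+=\gamma J\xi,\qquad y^+=u .$$

The LQR gain is $K_b=0$, and we take $P_b=I$. With $\sigma=\sqrt{\kappa/7}$, set

$$K_ax=\sigma\xi_1^+,\qquad \|x\|_{P_a}^2=\|\xi\|^2+(y/\sigma-\xi_1)^2 .$$

Both squared norms contract by $\gamma^2$. In the variables $(\xi,y/\sigma)$, the form $P_a$ has eigenvalues $1$ and $(3\pm\sqrt5)/2$. Hence $\operatorname{cond}P_a\le7\sigma^2=\kappa$.

The unit vector $\xi_0=(1,-\mathrm i)/\sqrt2$ is an eigenvector of $\gamma J$ with eigenvalue $z=\mathrm i\gamma$. For $K=[F\ \ H]$, define $\pi_K=F\xi_0/(z-H)$. Since $H$ is real, $|z-H|\ge\gamma$.

Suppose that $(K,P)$ satisfies (1a) and (1d). Let $x^\circ=(\xi_0,y^\circ)$ be $P$-orthogonal to $e_3$. Then

$$A_Kx^\circ=zx^\circ+(z-H)(\pi_K-y^\circ)e_3 .$$

Contraction and orthogonality give

$$|\pi_K-y^\circ|^2\le\epsilon\,\frac{\|x^\circ\|_P^2}{P_{33}}\le\epsilon\,\frac{\|(\xi_0,0)\|_P^2}{P_{33}}\le\epsilon\kappa .$$

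The number $y^\circ$ depends only on $P$. So one round changes $\pi_K$ by at most $2\sqrt{\epsilon\kappa}$. Finally, $\pi_{K_a}=\sqrt{\kappa/14}$ and $\pi_{K_b}=0$, so at least $1/(2\sqrt{14\epsilon})$ rounds are needed. ∎

Algorithm 1 takes $nM=(1+o(1))\,\pi n/(2\sqrt\epsilon)$ rounds as $\epsilon\to0$, and it does not use the plant. We now show that this constant is optimal for such chains. We need a real version of Doyle's result that scaling is exact for two uncertainty blocks [14], and we include its short proof.

**Lemma 2.** *Let $F_a,F_b,G_a,G_b$ be positive semidefinite quadratic forms. Suppose that*

$$\sqrt{F_a(x)G_a(y)}+\sqrt{F_b(x)G_b(y)}<C$$

*for all unit vectors $x$ and $y$. Then there is $s>0$ such that*

$$\max_{\|x\|=1}(F_a+F_b/s)(x)\cdot\max_{\|y\|=1}(G_a+sG_b)(y)<C^2 .$$

*Proof.* By compactness, we may add a small multiple of the identity to each form and assume that all four are definite. The logarithm of the product is then a convex, coercive function of $\log s$.

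Each maximum is attained on the unit sphere of an eigenspace, which is connected up to sign. So the subdifferential of each logarithm consists exactly of the derivatives at its maximizers. At a minimizing $s$, there are therefore maximizers $x$ and $y$ with

$$\frac{F_b(x)/s}{(F_a+F_b/s)(x)}=\frac{sG_b(y)}{(G_a+sG_b)(y)} .$$

This is the equality case of the Cauchy–Schwarz inequality. The product thus equals $\big(\sqrt{F_a(x)G_a(y)}+\sqrt{F_b(x)G_b(y)}\big)^2$, which is less than $C^2$. ∎

**Theorem 4.** *Let $n=m\ge2$, $\kappa=\infty$ and $\bar x=0$. For every sufficiently small $\epsilon$, there are pairs $(K_a,P_a)$ and $(K_b,P_b)$ with the following property. Any single sequence that is a chain from $K_a$ to $K_b$ for every plant $(A,B)$ satisfying Assumption 1 has at least*

$$\big(1-O(\epsilon^{1/6})\big)\frac{\pi n}{2\sqrt\epsilon}$$

*rounds. The implied constant is absolute.*

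*Proof.* Take $K_a=0$, $K_b=I$, $W_a=I$ and $W_b=\operatorname{diag}(w_1,\dots,w_n)$, with the $w_j$ chosen below. Multiplying $P_a$ and $P_b$ by a common large number ensures (1b) with margin and changes nothing in the argument. We use only (1a).

*Step 1: every valid pair is near the interpolation curve.* The plants in question are those with $A=X$ and $B=Y-X$, where $X$ and $Y$ have operator norm at most $(1+\epsilon)^{-1/2}$ for $\|\cdot\|_{P_a}$ and $\|\cdot\|_{P_b}$, respectively. For them, $A_K=X(I-K)+YK$.

Suppose that $(K,P)$ satisfies (1a) for all these plants, and let $W=P^{-1}$. Choosing $X$ and $Y$ of rank one to maximize $y^\top A_Kx$ gives

$$\|(I-K)x\|_{P_a}\|y\|_{W_a}+\|Kx\|_{P_b}\|y\|_{W_b}\le\sqrt{1+\epsilon}\,\|x\|_P\|y\|_W .$$

Put $\epsilon'=\epsilon(1+\epsilon)$. Apply Lemma 2 with $C^2=1+\epsilon'$, measuring $x$ by $\|\cdot\|_P$ and $y$ by $\|\cdot\|_W$. We obtain $s,\mu>0$ such that

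$$(I-K)^\top P_a(I-K)+s^{-1}K^\top P_bK\preceq(1+\epsilon')\mu P,\qquad \mu P\preceq(W_a+sW_b)^{-1}.$$

Comparing diagonal entries and multiplying by $1+sw_j$ yields

$$1+\chi\big(K_{jj},\theta_j(s)\big)\le(1+\epsilon')\,\mu P_{jj}(1+sw_j)\le1+\epsilon'.\tag{9}$$

Fix such an $s$ for each of the $2L$ pairs in the chain.

*Step 2: consecutive pairs have nearby parameters.* Write $\theta_j(s)=\sin^2\varphi_j(s)$ with $\varphi_j\in(0,\pi/2)$. If two pairs share a gain, then (9) gives

$$|\theta_j-\theta_j'|\le\sqrt{\epsilon'}\Big(\sqrt{\theta_j(1-\theta_j)}+\sqrt{\theta_j'(1-\theta_j')}\Big).$$

Dividing by $\sin(\varphi_j+\varphi_j')\cos(\varphi_j-\varphi'_j)$ shows that $|\tan(\varphi_j-\varphi_j')|\le\sqrt{\epsilon'}$. Thus each $\varphi_j$ changes by at most $\sqrt{\epsilon'}$.

Next define

$$\psi(s)=\log\frac{1+sw_n}{1+sw_1}.$$

By (9), $\psi(s)$ is within $\epsilon'$ of $\log(P_{11}/P_{nn})$. So if two pairs share a matrix $P$, then $\psi$ changes by at most $2\epsilon'$.

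*Step 3: the directions must be traversed one at a time.* Let $\alpha=\epsilon^{1/6}$, so that $\alpha\ge2\sqrt{\epsilon'}$ for small $\epsilon$. Let

$$I_j=\{s:\alpha\le\varphi_j(s)\le\pi/2-\alpha\}.$$

Choose the ratios $w_{j+1}/w_j$ so large that, on $I_j$, we have $\varphi_i<\alpha/2$ for $i<j$ and $\varphi_i>\pi/2-\alpha/2$ for $i>j$. The intervals $I_j$ are then disjoint.

Let $\Psi(s)$ be the sum of the angles $\varphi_j(s)$, each clipped to $[\alpha,\pi/2-\alpha]$. By (9), all the angles are at most $\sqrt{\epsilon'}$ for the first pair and at least $\pi/2-\sqrt{\epsilon'}$ for the last. So $\Psi$ increases by $n(\pi/2-2\alpha)$ along the chain.

The interval between the parameters of two pairs sharing a gain meets at most one $I_j$. Otherwise some angle would change by more than $\alpha/2\ge\sqrt{\epsilon'}$. Such a move therefore changes $\Psi$ by at most $\sqrt{\epsilon'}$.

The function $\psi$ is increasing, and $\Psi$ is constant on each interval outside the $I_j$. Inside each $I_j$,

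$$\frac{d\Psi}{d\log s}\le\frac14,\qquad \frac{d\psi}{d\log s}=\theta_n-\theta_1\ge\sin^2\alpha-\sin^2\frac\alpha2\ge\frac12\sin^2\alpha .$$

A move between two pairs sharing $P$ therefore changes $\Psi$ by at most $\epsilon'/\sin^2\alpha$. Adding all the moves, we obtain

$$n\Big(\frac\pi2-2\alpha\Big)\le L\Big(\sqrt{\epsilon'}+\frac{\epsilon'}{\sin^2\alpha}\Big)=L\sqrt\epsilon\,\big(1+O(\epsilon^{1/6})\big).\qquad∎$$

**Remark 2.** Theorem 4 treats both $A$ and $B$ as unknown, whereas [1] assumes that $B$ is known. Theorems 2 and 3 hold even when both matrices are known.

## 6 Numerical Example

Let $A=0$, $B=I_2$, $\lambda=0.9$, $\kappa=25$ and $\bar x=(0.9,0.9)$. Impose $\|x\|_\infty\le6$ and $\|u\|_\infty\le5$. Take

$$K_a=\begin{bmatrix}0&4\\0&0\end{bmatrix},\qquad K_b=K_a^\top,\qquad W_a=\operatorname{diag}(25,1),\qquad W_b=\operatorname{diag}(1,25).$$

Both pairs have margin $1/3$. The midpoint of the two gains produces closed-loop eigenvalues $\pm2$. The gains admissible with a fixed $P$ form a convex set, so no chain can stay on the segment from $K_a$ to $K_b$.

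Here $M=2$, the weights are $0,\frac12,1$, and Algorithm 1 returns the following chain.

| Round | $s$ | Diagonal of $W(s)$ | Gain update |
|---|---|---|---|
| 1 | $1/75$ | $(24.68,\ 1.32)$ | $K_a\to K_a/2$ |
| 2 | $3/25$ | $(22.43,\ 3.57)$ | $K_a/2\to0$ |
| 3 | $25/3$ | $(3.57,\ 22.43)$ | $0\to K_b/2$ |
| 4 | $75$ | $(1.32,\ 24.68)$ | $K_b/2\to K_b$ |

The algorithm removes one coupling completely before it introduces the other, and so avoids the unstable gains without using the plant.

## 7 Concluding Remarks

Two gains certified with a positive margin at the same state can always be joined by alternating ellipsoid and gain updates. In the range of Corollary 1, the worst-case number of rounds has order $\min\{n,\log\kappa\}/\sqrt\epsilon$. The lower bounds concern methods that keep the current ellipsoid valid during a gain update. A method that replaces the gain and the ellipsoid together is not subject to them.

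We have not optimized the constant in Theorem 2. Its plant uses a number of inputs proportional to $\min\{n,\log\kappa\}$ and polytopes with many facets. The exact dependence on $n$ for a fixed number of inputs remains open. So does the existence of a local update rule that attains the bound of Theorem 1 without being given the target.
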